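# Empirical risk minimization for convex aggregation has a sharp threshold in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a dictionary $F$ of $M$ bounded functions with values in a Banach space $E$, a sample of size $n$, and the risk defined by the squared norm. For real outputs, empirical risk minimization (ERM) over $\operatorname{conv}(F)$ is known to attain the optimal rate of convex aggregation $\psi_n^{(C)}(M)$. We prove that this rate remains optimal in every space $E$, and we determine the worst-case rate of ERM among spaces of type $s$ with a $p$-smooth norm. With $\theta=p(1-1/s)$, it is
$$
\psi_n^{(C)}(M)+\frac{M^{1-\theta}}{n}\quad\text{if }M\le n,\qquad \psi_n^{(C)}(M)+\Big(\frac{\log(eM/n)}{n}\Big)^{\theta}\quad\text{if }M>n.
$$
Hence ERM is optimal in all such spaces if and only if $\theta\ge1/2$. This covers $L_q$ for $3/2\le q<\infty$ and all spaces of type 2. Using private information retrieval schemes, we also show that ERM is suboptimal for the usual norm of $\ell_q$ when $1\le q\le6/5$. In $\ell_1$, it can be inconsistent even when $\log M=n^{o(1)}$.

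## 1. Introduction and main results

Let $(E,\|\cdot\|)$ be a nonzero separable real Banach space and $\mathcal X$ a measurable space. We observe $n$ independent copies $(X_i,Y_i)$ of a random pair $(X,Y)\in\mathcal X\times E$. The risk and the empirical risk of a function $f:\mathcal X\to E$ are
$$
R(f)=\mathbb E\|Y-f(X)\|^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n\|Y_i-f(X_i)\|^2 .
$$
If $f$ depends on the data, the expectation is conditional on them. A dictionary $F=\{f_1,\dots,f_M\}$ is given. We always assume that $M\ge2$, that $\log M\le n$, and that
$$
\|Y\|\le b\quad\text{and}\quad\max_{j\le M}\|f_j(X)\|\le b\quad\text{almost surely.}\tag{1.1}
$$
In convex aggregation, one looks for a procedure with a small excess risk
$$
\mathcal E(f)=R(f)-\min_{g\in\operatorname{conv}(F)}R(g).
$$
By an ERM we mean any minimizer $\hat f_n$ of $R_n$ over $\operatorname{conv}(F)$.

For $E=\mathbb R$, the problem was studied by Juditsky and Nemirovski [15]. Tsybakov [22] identified its optimal rate,
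$$
\psi_n^{(C)}(M)=\begin{cases}M/n,&M\le\sqrt n,\\[2pt] \sqrt{\log(eM/\sqrt n)/n},&M>\sqrt n.\end{cases}
$$
When $\log M\le cn$, no procedure can guarantee an excess risk of smaller order than $b^2\psi_n^{(C)}(M)$; see [17, (1.2)] for the statement in deviation. This lower bound carries over to every $E$, since a line in $E$ is the range of a projection of norm one. Lecué [17] proved that ERM attains the rate for real outputs, and Bellec [3] later gave a treatment through localized widths of convex hulls.

The proof in [17] combines the convexity of segments with Maurey's empirical method, a tool from Banach space theory [20]. Both make sense for any norm, so it is natural to ask *for which output spaces ERM remains optimal*.

Two properties of $E$ enter the answer. Let $s,p\in[1,2]$ and $\kappa\ge2$, and let the $\varepsilon_i$ be independent random signs. The space has *type $s$* with constant $\kappa$ if, for all finite sequences $(u_i)$ in $E$,
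$$
\mathbb E\Big\|\sum_i\varepsilon_iu_i\Big\|\le\kappa\Big(\sum_i\|u_i\|^s\Big)^{1/s}.
$$
It is *$p$-smooth* with constant $\kappa$ if
$$
\|u+v\|+\|u-v\|\le2+\kappa\|v\|^p\qquad\text{for all }u,v\in E\text{ with }\|u\|=1.
$$
Every space has both properties with $s=p=1$ and $\kappa=2$. A $p$-smooth space has type $p$, so the relevant range is $p\le s$. Set
$$
\theta=p\Big(1-\frac1s\Big),\qquad
\chi_n^{(\theta)}(M)=\begin{cases}M^{1-\theta}/n,&M\le n,\\[2pt] \big(\log(eM/n)/n\big)^{\theta},&M>n.\end{cases}
$$

**Theorem A.** *Let $E$ have type $s$ and be $p$-smooth, with constant $\kappa$. There is a constant $c_0=c_0(s,p,\kappa)$ such that, under (1.1), for every $x>0$, with probability at least $1-2e^{-x}$, every ERM satisfies*
$$
\mathcal E(\hat f_n)\le c_0b^2\max\Big(\psi_n^{(C)}(M),\ \chi_n^{(\theta)}(M),\ \frac xn\Big).
$$

The new term cannot be improved, even by a logarithmic factor.

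**Theorem B.** *There is an absolute constant $c_1>0$ with the following property. Let $E$ be infinite-dimensional and $p$-smooth, and let $s$ be the supremum of its types. Then $E$ has an equivalent $p$-smooth norm for which the following holds. For all $n,M\ge256$ with $\log M\le n$, there are a dictionary of size $M$ and a pair $(X,Y)$ satisfying (1.1) such that, with probability at least $1/3$, every ERM satisfies*
$$
\mathcal E(\hat f_n)\ge c_1b^2\chi_n^{(\theta)}(M).
$$

This loss is due to ERM, because the aggregation problem is equally hard in all spaces.

**Theorem C.** *For every $E$ and $b$, there is a procedure $\tilde f_n$ with values in $\operatorname{conv}(F)$ such that, under (1.1), for every $x>0$, with probability at least $1-2e^{-x}$,*
$$
\mathcal E(\tilde f_n)\le c_2b^2\max\Big(\psi_n^{(C)}(M),\frac xn\Big),
$$
*where $c_2$ is an absolute constant.*

Bounds in expectation follow by integration. If $\theta\ge1/2$, then $\chi_n^{(\theta)}(M)\le2\psi_n^{(C)}(M)$. If $\theta<1/2$ and $M=n$, the two rates are of order $n^{-\theta}$ and $\sqrt{\log n/n}$. For $1\le p\le s\le2$, the space $\ell_s$ is $p$-smooth and its best type is $s$. The three theorems therefore give the following.

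1. ERM is optimal in all $p$-smooth spaces of type $s$ **if and only if $p(1-1/s)\ge1/2$**.
2. ERM is optimal in all $p$-smooth spaces if and only if $p\ge3/2$. In particular, it is optimal in $L_q$ and in the Schatten classes $S_q$ for $3/2\le q<\infty$, since these spaces are $\min(q,2)$-smooth [2].
3. If $E$ has type 2, ERM is optimal for every equivalent norm, smooth or not. Conversely, optimality for every equivalent norm forces type $s$ for all $s<2$.
4. The condition $\log M=o(n)$ ensures consistency of ERM for every equivalent norm if and only if $E$ has some type $s>1$.

The norm in Theorem B is built for the purpose. Our last result shows that ERM also fails for classical norms. Let $q_0=2-\frac12\log_23=1.207\ldots$

**Theorem D.** *Let $b=1$, and let $E=\ell_q$ with its usual norm.*

(a) *Let $q=1$. For every $n\ge8$, there are a dictionary with $\log M\le\exp(c_3\sqrt{\log n\log\log n})$ and a pair $(X,Y)$ satisfying (1.1) such that, with probability at least $1/3$, every ERM has $\mathcal E(\hat f_n)\ge2^{-9}$. Here $c_3$ is an absolute constant.*

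(b) *Let $1<q<q_0$ and $(q-1)/(q_0-1)<\rho<1$. There is a sequence of problems satisfying (1.1), with $\psi_n^{(C)}(M)\to0$, in which with probability at least $1/3$ every ERM has $\mathcal E(\hat f_n)\ge\psi_n^{(C)}(M)^{\rho}$.*

Apart from [17], the closest earlier work concerns general convex Lipschitz losses. Shalev-Shwartz, Shamir, Srebro and Sridharan [21] showed that ERM can fail for such losses. Feldman [11] proved that some minimizer may need a sample size linear in the dimension, including on the $\ell_1$ ball. Burla and Livni [6] obtained the same conclusion for all minimizers in the Euclidean setting. In the other direction, the bound of Carmon, Livni and Yehudayoff [7] for the $\ell_1$ ball is $M/n+\sqrt{\log M/n}$ up to logarithms, and Mehta [19] obtained $M/n$ up to logarithms for exp-concave losses.

These results correspond to the endpoint $\theta=0$, and the upper bounds say nothing once $M\ge n$. Their lower bounds also allow the loss to be chosen freely, whereas in Theorem D it is prescribed. Nor does the method of [17] reach the threshold. A single Maurey approximation with $m$ terms costs $m^{-\theta}$ in risk and $m\log M/n$ in the union bound. Balancing the two gives the exponent $\theta/(1+\theta)$, which equals $1/2$ only at $\theta=1$.

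To prove Theorem A, we split the excess loss into a linear part and a Bregman divergence, as in [7]. We then apply Maurey's method to each level set of the divergence, with a number of terms adapted to the level. Theorem B builds a packing of the kind used in [11] into the unit ball of a smooth norm. Theorem D turns two-server private information retrieval schemes into dictionaries. A different link between such codes and Banach space geometry appears in [5].

## 2. Preliminaries on grids and excess losses

By homogeneity we take $b=1$, and we may assume that (1.1) holds everywhere. We write $\psi$ and $\chi$ for the two rates. The letters $c$ and $C$ denote positive constants that may change from line to line. In Section 3 they may depend on $s,p,\kappa$; elsewhere they are absolute.

Let $P$ be the law of $(X,Y)$ and $P_n$ the empirical measure. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, Chernoff's method shows that if $|h|\le1/\epsilon$, then with probability at least $1-e^{-x}$,
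$$
(P-P_n)h\le\epsilon Ph^2+\frac{x}{\epsilon n}.\tag{2.1}
$$

Let $\Delta$ be the probability simplex of $\mathbb R^M$, and let $\Delta_m=\{\mu\in\Delta:m\mu\in\mathbb Z^M\}$. We approximate $\lambda\in\Delta$ by a point $\mu\in\Delta_m$ in two ways. A *rounding* of $\lambda$ satisfies $|\mu_j-\lambda_j|\le1/m$ for all $j$. The *Maurey approximation* of $\lambda$ is the empirical distribution of $m$ independent indices drawn from $\lambda$.

We have
$$
\log|\Delta_m|\le\log\binom{M+m}{m}\le H(m),\qquad H(t)=t\log\Big(1+\frac Mt\Big)+M\log\Big(1+\frac tM\Big).
$$
The function $H$ is increasing and concave, it vanishes at $0$, and
$$
H(t)\le\min\big\{t\log(e+eM/t),\ M\log(e+et/M)\big\}.\tag{2.2}
$$
When $M>\sqrt n$, we set $m_0=\lceil1/\psi\rceil$, as in [17]. From $n\psi^2=\log(eM/\sqrt n)\ge1$ and $\psi\le2$ we get
$$
m_0\le M,\qquad\log(e+eM/m_0)\le\log(2eM\psi)\le2n\psi^2,\qquad H(m_0)\le6n\psi.\tag{2.3}
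$$

For $\lambda\in\mathbb R^M$, put $f_\lambda=\sum_j\lambda_jf_j$ and $a_\lambda=\|Y-f_\lambda(X)\|$. Fix a minimizer $\lambda^*$ of $R(f_\lambda)$ over $\Delta$, and write $a_*=a_{\lambda^*}$. The excess loss is $\mathcal L_\lambda=a_\lambda^2-a_*^2$.

**Lemma 2.1.** *There is a measurable function $g$ of $(X,Y)$ with values in $[-4,4]^M$ such that*
$$
G_\lambda=\langle g,\lambda-\lambda^*\rangle\qquad\text{and}\qquad D_\lambda=\mathcal L_\lambda-G_\lambda
$$
*satisfy the following for all $\lambda,\mu\in\Delta$.*

(i) $PG_\lambda\ge0$.

(ii) $G_\lambda^2/16\le D_\lambda\le12$.

(iii) *If $E$ is $p$-smooth with constant $\kappa$, then $D_\mu\le2D_\lambda+L\|f_\mu(X)-f_\lambda(X)\|^p$, where $L=4\kappa+4$.*

*Proof.* Every subgradient of an expectation of finite integrable convex functions is the expectation of a measurable selection of their subgradients [4]. The optimality condition at $\lambda^*$ therefore gives a measurable subgradient $g$ of $\lambda\mapsto a_\lambda^2$ at $\lambda^*$ that satisfies (i). In particular, $D_\lambda\ge0$ for all $\lambda\in\mathbb R^M$.

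By the chain rule, $g=2a_*\gamma$, where $\gamma$ is a subgradient of $\lambda\mapsto a_\lambda$ at $\lambda^*$. Since $\|\gamma\|_\infty\le1$ and $a_*\le2$, we have $\|g\|_\infty\le4$, $|G_\lambda|\le8$ and $D_\lambda\le12$. Put $t=\langle\gamma,\lambda-\lambda^*\rangle\in[-2,2]$. Then $a_\lambda\ge(a_*+t)_+$, so
$$
D_\lambda\ge(a_*+t)_+^2-a_*^2-2a_*t\ge\min(t^2,a_*|t|)\ge\frac{a_*^2t^2}{4}=\frac{G_\lambda^2}{16}.
$$

For (iii), let $u=Y-f_\lambda(X)$ and $v=f_\mu(X)-f_\lambda(X)$. Both have norm at most 2. Since $D_{2\lambda-\mu}\ge0$,
$$
\begin{aligned}
D_\mu-2D_\lambda&\le D_\mu+D_{2\lambda-\mu}-2D_\lambda=\|u+v\|^2+\|u-v\|^2-2\|u\|^2\\
&\le2\|u\|\big(\|u+v\|+\|u-v\|-2\|u\|\big)+2\|v\|^2\\
&\le2\kappa\|u\|^{2-p}\|v\|^p+2\|v\|^2\le L\|v\|^p.\qquad\square
\end{aligned}
$$

The linear part is real-valued, and the following bound for it does not depend on $E$.

**Lemma 2.2.** *Let $0<\epsilon\le1/8$ and $x>0$. With probability at least $1-e^{-x}$, for all $\lambda\in\Delta$,*
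$$
(P-P_n)G_\lambda\le\epsilon PG_\lambda^2+\frac{32}{\epsilon}\Big(\psi+\frac xn\Big).
$$

*Proof.* Suppose first that $M>\sqrt n$. By (2.1), (2.3) and a union bound, with probability at least $1-e^{-x}$,
$$
(P-P_n)G_\mu\le\epsilon PG_\mu^2+\frac{6n\psi+x}{\epsilon n}\qquad\text{for all }\mu\in\Delta_{m_0}.
$$
Average this inequality over the Maurey approximation $\mu$ of $\lambda$. Since $\mathbb E_\mu G_\mu=G_\lambda$ and $\mathbb E_\mu G_\mu^2\le G_\lambda^2+16/m_0$, the claim follows.

Suppose now that $M\le\sqrt n$. Put $r^2=16(2M+x)/(\epsilon^2n)$, and give $\mathbb R^M$ the norm
$$
|w|=\max\big(\|w\|_1/2,\ (P\langle g,w\rangle^2)^{1/2}/r\big).
$$
Its unit ball contains a $1/2$-net with at most $5^M\le e^{2M}$ points. Apply (2.1) with $\epsilon/4$ in place of $\epsilon$. With probability at least $1-e^{-x}$, the linear form $w\mapsto(P-P_n)\langle g,w\rangle$ is at most $\epsilon r^2/2$ on the net, so its norm is at most $\epsilon r^2$. Thus
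$$
(P-P_n)G_\lambda\le\epsilon r^2|\lambda-\lambda^*|\le\epsilon(r^2+PG_\lambda^2).\qquad\square
$$

## 3. Proof of Theorem A

The main step is a one-sided comparison of $PD_\lambda$ with $P_nD_\lambda$.

**Proposition 3.1.** *Under the assumptions of Theorem A, with probability at least $1-e^{-x}$, for all $\lambda\in\Delta$,*
$$
PD_\lambda\le64P_nD_\lambda+C(\psi+\chi+x/n).
$$

To deduce Theorem A, apply Lemma 2.2 with $\epsilon=2^{-11}$. By Lemma 2.1, $\epsilon PG_\lambda^2\le PD_\lambda/128$ and $PG_\lambda\ge0$. Hence, with probability at least $1-2e^{-x}$, for all $\lambda\in\Delta$,
$$
P_n\mathcal L_\lambda\ge PG_\lambda-\frac{PD_\lambda}{128}+\frac{PD_\lambda}{64}-C\Big(\psi+\chi+\frac xn\Big)\ge\frac{P\mathcal L_\lambda}{128}-C\Big(\psi+\chi+\frac xn\Big).
$$
At an ERM the left-hand side is at most zero, and the theorem follows.

We now prove the proposition. Let $\tau_l=2^{4-l}$ for $l\ge1$. Suppose that integers $m_l$ and numbers $\delta_l$ have the following property: for each $\lambda\in\Delta$ and each $l$, there is a random point $\mu\in\Delta_{m_l}$ such that, at every input $\xi\in\mathcal X$,
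$$
\mathbb P_\mu\big(L\|f_\mu(\xi)-f_\lambda(\xi)\|^p>\tau_l/4\big)\le\delta_l.\tag{3.1}
$$
Outside the event in (3.1), Lemma 2.1(iii) applied in both directions gives
$$
D_\lambda\ge\tau_l\ \Longrightarrow\ D_\mu\ge3\tau_l/8\ \Longrightarrow\ D_\lambda\ge\tau_l/16.
$$
So the indicators $h_{l,\mu}=\mathbf 1\{D_\mu\ge3\tau_l/8\}$ satisfy, pointwise,
$$
\mathbf 1\{D_\lambda\ge\tau_l\}-\delta_l\le\mathbb E_\mu h_{l,\mu}\le\mathbf 1\{D_\lambda\ge\tau_l/16\}+\delta_l.
$$
Use (2.1) with $\epsilon=1/2$ and a union bound. With probability at least $1-e^{-x}$, for all $l\ge1$ and all $\mu\in\Delta_{m_l}$,
$$
Ph_{l,\mu}\le2P_nh_{l,\mu}+4\big(H(m_l)+l+x\big)/n.
$$
Let $\bar H=\min(1,H/n)$. Averaging over $\mu$, and using that a probability is at most 1, we obtain on this event, for all $\lambda$ and $l$,
$$
P(D_\lambda\ge\tau_l)\le2P_n(D_\lambda\ge\tau_l/16)+3\delta_l+4\bar H(m_l)+4(l+x)/n.
$$
The sum $\sum_l\tau_l\mathbf 1\{t\ge\tau_l\}$ is at most $2t$ for $t\ge0$, and at least $t$ for $0\le t\le16$. Multiplying the last display by $\tau_l$ and summing over $l$ therefore gives
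$$
PD_\lambda\le64P_nD_\lambda+3\sum_l\tau_l\delta_l+4\sum_l\tau_l\bar H(m_l)+\frac{128+64x}{n}.\tag{3.2}
$$
It remains to choose $m_l$ and $\delta_l$ so that both sums are at most $C(\psi+\chi)$.

### 3.1. The case $M>\sqrt n$ and $\theta>0$

Since $\chi_n^{(1/2)}(M)\le\psi$, we may replace $\theta$ by $\min(\theta,1/2)$. We will only use that $0<\theta\le1/2$ and $\theta\le p(1-1/s)$. For a large constant $C_1$, set
$$
t_l=\tau_l^{-1/\theta},\qquad t_l'=\psi^{-1/2}\tau_l^{-3/2},\qquad m_l=\lceil C_1(t_l+t_l')\rceil.
$$
Let $\mu\in\Delta_{m_l}$ be the Maurey approximation of $\lambda$, and let $r_l=(\tau_l/4L)^{1/p}$. Note that $r_l\ge\tau_l/4L$. If $C_1$ is large enough, symmetrization and the type inequality give
$$
\mathbb E_\mu\|f_\mu(\xi)-f_\lambda(\xi)\|\le2\kappa m_l^{1/s-1}\le2\kappa m_l^{-\theta/p}\le r_l/2.
$$
Changing one of the $m_l$ indices changes this norm by at most $2/m_l$. By the bounded differences inequality, the probability in (3.1) is at most $\exp(-m_lr_l^2/8)$. Taking also $C_1\ge128L^2$, we obtain (3.1) with $\delta_l=\exp(-\sqrt{\tau_l/\psi})$. Since the $\tau_l$ are dyadic,
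$$
\sum_l\tau_l\delta_l\le C\psi.
$$

We turn to the second sum in (3.2). By concavity, $\bar H(m_l)\le C(\bar H(t_l)+\bar H(t_l'))$. Put
$$
t_0=\frac{n}{\log(e\max(1,M/n))}.
$$
Then $t_0\le n$ and $t_0\log(e+eM/t_0)\le2n$. For $0<u\le1$, (2.2) yields $H(ut_0)\le2nu\log(e/u)\le8nu^{3/4}$. Hence
$$
\bar H(t)\le8\min\big(1,(t/t_0)^{3/4}\big)\qquad\text{for all }t>0.\tag{3.3}
$$
Since $\psi^{-2}\le t_0$, we have $t_l'\le t_0(\psi/\tau_l)^{3/2}$, and so
$$
\sum_l\tau_l\bar H(t_l')\le8\sum_l\tau_l\min\big(1,(\psi/\tau_l)^{9/8}\big)\le C\psi.
$$

If $M>n$, then $\chi=t_0^{-\theta}$ and $t_l/t_0=(\chi/\tau_l)^{1/\theta}$. Since $3/(4\theta)\ge3/2$, (3.3) gives
$$
\sum_l\tau_l\bar H(t_l)\le8\sum_l\tau_l\min\big(1,(\chi/\tau_l)^{3/2}\big)\le C\chi.
$$
If $M\le n$, we use instead the bound $H(t)\le CM\min\big((t/M)^{3/4},(t/M)^{\theta/2}\big)$, which follows from (2.2). With $\tau_*=M^{-\theta}$, it gives
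$$
\sum_l\tau_l\bar H(t_l)\le\frac{CM}{n}\sum_l\tau_l\min\big((\tau_*/\tau_l)^{3/2},(\tau_*/\tau_l)^{1/2}\big)\le\frac{CM\tau_*}{n}=C\chi.
$$
This proves the proposition in the first case.

### 3.2. The case $M\le\sqrt n$ or $\theta=0$

Here we use Lemma 2.1(iii) with $p=1$ and $L=12$, which is valid in every space. Let $m_l=48M/\tau_l$, and let $\mu\in\Delta_{m_l}$ be a rounding of $\lambda$. Then $\|f_\mu(\xi)-f_\lambda(\xi)\|\le\tau_l/48$, so (3.1) holds with $\delta_l=0$.

By (2.2), $H(m_l)\le CMl$. Therefore
$$
\sum_l\tau_l\bar H(m_l)\le C\min(1,M/n).
$$
The minimum equals $\psi$ if $M\le\sqrt n$, and it equals $\chi$ if $\theta=0$. This completes the proofs of Proposition 3.1 and Theorem A. $\square$

## 4. Proof of Theorem B

Both lower bounds rest on the following lemma. We write $[k]=\{1,\dots,k\}$ and denote canonical basis vectors by $\mathbf e_j$.

**Lemma 4.1.** *Let $k,n\ge8$ and $\tau>0$, and let $y_0\in E$ be a unit vector. Let $A_1,\dots,A_k:\mathbb R^M\to E$ be linear maps with $\|A_i\mathbf e_j\|\le1$ for all $j$ and $\|y_0-A_i\lambda\|\ge1$ for all $\lambda\in\Delta$. Put*
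$$
\Lambda_i=\{\lambda\in\Delta:\|y_0-A_i\lambda\|=1\}.
$$
*Let $J\subset[M]$ and $h(\lambda)=\sum_{j\in J}\lambda_j$. Suppose that for every nonempty $S\subset[k]$, the form $h$ has a unique maximizer $\lambda_S$ on $\bigcap_{i\in S}\Lambda_i$, and that*
$$
\|y_0-A_i\lambda_S\|^2\ge1+\tau\qquad\text{for all }i\notin S.
$$
*Then there are a dictionary of size $M$ and a pair $(X,Y)$ satisfying (1.1) such that, with probability at least $1/3$, every ERM has excess risk at least $\frac{\tau}{16}\min(1,k/n)$.*

*Proof.* Let $X$ take each value $i\in[k]$ with probability $1/(4\max(k,n))$, and the value $0$ otherwise. Let $Y=y_0$. For a small $\eta\in(0,1]$, define the dictionary by
$$
f_\lambda(i)=A_i\lambda\quad(i\in[k]),\qquad f_\lambda(0)=\eta h(\lambda)y_0.
$$
If necessary, an extra input of probability zero makes the $M$ functions distinct.

Let $n_i$ be the number of occurrences of $i$ in the sample, and let $S=\{i\in[k]:n_i>0\}$. Markov's inequality gives $\mathbb P(|S|>k/2)\le1/2$. Also $\mathbb P(S=\emptyset)\le e^{-2}$ and $\mathbb P(n_0=0)\le4^{-n}$. So with probability at least $1/3$, we have $n_0\ge1$ and $1\le|S|\le k/2$.

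Fix such a sample. Comparing the weights $\hat\lambda$ of an ERM with $\lambda_S$ gives
$$
0\le\sum_{i\in S}n_i\big(\|y_0-A_i\hat\lambda\|^2-1\big)\le n_0\big[(1-\eta h(\lambda_S))^2-(1-\eta h(\hat\lambda))^2\big]\le2n\eta.
$$
Thus $h(\hat\lambda)\ge h(\lambda_S)$, and every limit point of minimizers as $\eta\to0$ lies in $\bigcap_{i\in S}\Lambda_i$. By compactness and uniqueness, the set of minimizers shrinks to $\{\lambda_S\}$.

At $\eta=0$ we have $R(f_{\lambda_S})-R(f_{\lambda_{[k]}})\ge\tau k/(8\max(k,n))$. There are finitely many possible samples, so one choice of $\eta>0$ keeps half of this gap for all of them. $\square$

### 4.1. A family of polytopes

Fix $n$ and $M$ as in Theorem B. If $M\le n$, let $m=\lfloor M/32\rfloor$. If $M>n$, let $m=\max(8,\lfloor t_0/32\rfloor)$, where $t_0=n/\log(eM/n)\ge1$. In both cases $8\le m\le\min(M,n)/32$. Set
$$
k=\Big\lfloor\frac m2\log_2\frac{M}{8m}\Big\rfloor,
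$$
so that $m\le k\le M/16$. In the first case, $k\ge M/64$. In the second, $t_0/64\le m\le8t_0$ and $k\ge\frac m4\log(eM/n)\ge n/256$. In both cases,
$$
m^{-\theta}\min(1,k/n)\ge c\chi.\tag{4.1}
$$

Reserve $2k$ of the $M$ coordinates and label them $(i,0)$ and $(i,1)$, for $i\in[k]$. At least $M/2$ coordinates remain. A uniformly random $m$-subset of the remaining coordinates meets a given $m$-subset in more than $m/2$ points with probability at most $2^m(2m/M)^{m/2}\le2^{-k}$. A greedy choice therefore gives $m$-subsets $I_S$, indexed by all $S\subset[k]$, whose pairwise intersections have at most $m/2$ points. Define
$$
\lambda_S=\frac{\mathbf 1_{I_S}}{2m}+\frac1{2k}\Big(\sum_{i\in S}\mathbf e_{(i,1)}+\sum_{i\notin S}\mathbf e_{(i,0)}\Big),\qquad K_i=\operatorname{conv}\{\pm\lambda_T:T\ni i\},
$$
and let $h(\lambda)=\sum_i\lambda_{(i,0)}$.

By considering the sum of the coordinates, we see that $K_i\cap\Delta=\operatorname{conv}\{\lambda_T:T\ni i\}$. The coordinate $(i,0)$ vanishes on this set. It follows that, for $S\ne\emptyset$,
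$$
\Delta\cap\bigcap_{i\in S}K_i=\operatorname{conv}\{\lambda_T:T\supset S\}.\tag{4.2}
$$
The unique maximizer of $h$ on this set is $\lambda_S$.

For $T\ne S$, we have $\langle\mathbf 1_{I_S},\lambda_S\rangle=1/2$ and $0\le\langle\mathbf 1_{I_S},\lambda_T\rangle\le1/4$. By Hölder's inequality,
$$
\operatorname{dist}_{\ell_s}(\lambda_S,K_i)\ge\tfrac14m^{1/s-1}\qquad\text{for }i\notin S.\tag{4.3}
$$

### 4.2. The norm

Write $E=\mathbb Ry_0\oplus E_0$, where $E_0$ is a closed hyperplane. Enumerate all triples $\nu=(n,M,i)$ from Section 4.1, and let $K_\nu\subset\mathbb R^{M_\nu}$ be the corresponding polytopes.

The Maurey–Pisier theorem [18] states that an infinite-dimensional space whose types have supremum $s$ contains a 2-isomorphic copy of $\ell_s^d$ for every $d$. It applies to each closed finite-codimensional subspace of $E_0$, since such a subspace has the same types as $E$. We can therefore choose linear maps $U_\nu:\mathbb R^{M_\nu}\to E_0$ in turn, with
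$$
\|w\|_s/2\le\|U_\nu w\|\le\|w\|_s.
$$
We follow Mazur's procedure. After each step, select finitely many norm-one functionals that norm the span of the ranges chosen so far within a factor 2, and require all later ranges to lie in their kernels. Every initial segment of a finite sum $\sum_\nu U_\nu w_\nu$ then has at most twice the norm of that sum. Consequently,
$$
\|w_\nu\|_s\le8\Big\|\sum_{\nu'}U_{\nu'}w_{\nu'}\Big\|\qquad\text{for every }\nu.\tag{4.4}
$$
Let $K$ be the closed convex hull of $\bigcup_\nu U_\nu(K_\nu)$. It is a symmetric subset of the unit ball of $E_0$, and (4.4) gives
$$
\operatorname{dist}(U_\nu\lambda,K)\ge\tfrac18\operatorname{dist}_{\ell_s}(\lambda,K_\nu).\tag{4.5}
$$

For $t\in\mathbb R$ and $u\in E_0$, put $|ty_0+u|_0=(|t|^p+\|u\|^p)^{1/p}$, and let $B_0$ be the unit ball of this norm. The norm required in Theorem B is the gauge $N$ of
$$
B=B_0+K.
$$
Since $|\cdot|_0/2\le N\le|\cdot|_0$, it is equivalent to the original norm.

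*The norm $N$ is $p$-smooth.* Only the case $p>1$ needs proof. A norm is $p$-smooth exactly when $\|u+v\|^p+\|u-v\|^p\le2\|u\|^p+\kappa'\|v\|^p$ holds for some $\kappa'$ and all $u,v$; see [2]. Hence $|\cdot|_0$ is $p$-smooth, with some constant $\kappa_0$. Moreover $E$ is reflexive, so $B$ is closed.

Let $N(u)=1$, and write $u=u_0+w$ with $u_0\in B_0$ and $w\in K$. Take a functional $\phi$ with $\phi(u)=\sup_B\phi=1$. Then $u_0$ maximizes $\phi$ on $B_0$. Thus $|u_0|_0=1$, and $|u_0-v|_0\ge1$ for $v\in\ker\phi$. For such $v$, smoothness gives $|u_0+v|_0\le1+\kappa_0|v|_0^p$, and hence $N(u+v)\le1+\kappa_0|v|_0^p$.

Any $v$ with $N(v)\le1/2$ can be written as $au+v'$ with $|a|\le1/2$, $v'\in\ker\phi$ and $|v'|_0\le4N(v)$. Then
$$
N(u\pm v)=(1\pm a)\,N\Big(u\pm\frac{v'}{1\pm a}\Big)\le(1\pm a)\big(1+\kappa_08^pN(v)^p\big).
$$
Adding the two inequalities gives the smoothness inequality. For $N(v)>1/2$, it follows from the triangle inequality.

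*The norm $N$ measures the distance to $K$.* We claim that for $u\in E_0$ with $\|u\|\le1$,
$$
N(y_0-u)\ge1+\big(\operatorname{dist}(u,K)/4\big)^p,\qquad\text{and}\qquad N(y_0-u)=1\ \text{ if }u\in K.\tag{4.6}
$$
The $y_0$-coordinate is at most 1 on $B$, so $N(y_0-u)\ge1$, with equality for $u\in K$. Suppose that $N(y_0-u)<1+\epsilon$ for some $0<\epsilon\le1$. Then some $w\in K$ satisfies
$$
1+\|u-(1+\epsilon)w\|^p\le(1+\epsilon)^p\le1+3\epsilon.
$$
So $\operatorname{dist}(u,K)\le(3\epsilon)^{1/p}+\epsilon\le4\epsilon^{1/p}$, which proves (4.6).

We now apply Lemma 4.1 in $(E,N)$, with $A_i=U_{(n,M,i)}$. By (4.5) and (4.6), $\Lambda_i=K_i\cap\Delta$. By (4.2) and (4.3), the hypotheses of the lemma hold with $\tau=2^{-13}m^{-\theta}$. Theorem B follows from (4.1). $\square$

## 5. Proof of Theorem C

For $M\le\sqrt n$, take an ERM and apply Theorem A with $s=p=1$.

Let $M>\sqrt n$. The standard exponentiated gradient algorithm gives the rate $\sqrt{\log M/n}$. To reach $\psi$, we run one copy of it from each point of $\Delta_{m_0}$ and combine the copies by exponential weights. For real outputs, Maurey grids were used in sequential prediction in [12].

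For $\mu\in\Delta_{m_0}$, define $\lambda_1^\mu,\dots,\lambda_n^\mu\in\Delta$ by
$$
\lambda_{1,j}^\mu=\tfrac12(\mu_j+1/M),\qquad\lambda_{t+1,j}^\mu\propto\lambda_{t,j}^\mu\exp(-\psi\gamma_{t,j}^\mu).
$$
Here $\gamma_t^\mu\in[-4,4]^M$ is the subgradient of least Euclidean norm of $\ell_t(\lambda)=\|Y_t-f_\lambda(X_t)\|^2$ at $\lambda_t^\mu$. Convexity and the regret bound for exponential weights with losses in an interval of length 8 [8, Chapter 2] give
$$
\sum_{t=1}^n\big(\ell_t(\lambda_t^\mu)-\ell_t(\lambda^*)\big)\le\frac{\mathrm{KL}(\lambda^*\,\|\,\lambda_1^\mu)}{\psi}+8n\psi.
$$
If $\mu$ is a rounding of $\lambda^*$, then $\lambda_j^*\le\mu_j+1/m_0\le(2M/m_0)\lambda_{1,j}^\mu$. By (2.3), the divergence is then at most $2n\psi^2$, and the right-hand side is at most $10n\psi$.

The function $a\mapsto e^{-a^2/8}$ is concave and decreasing on $[0,2]$. Hence $e^{-\ell_t/8}$ is concave on $\Delta$, whatever the norm. Let $\lambda_t$ be the average of the points $\lambda_t^\mu$ with weights proportional to $\exp(-\frac18\sum_{t'<t}\ell_{t'}(\lambda_{t'}^\mu))$. Its cumulative loss exceeds that of the best copy by at most $8\log|\Delta_{m_0}|\le48n\psi$; see [8, Section 3.3]. Thus
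$$
\sum_{t=1}^n\mathcal L_{\lambda_t}(X_t,Y_t)\le58n\psi.\tag{5.1}
$$

We pass to the risk by a martingale argument, in the spirit of [19]. For $\lambda\in\Delta$, comparing $\lambda^*$ with $(\lambda+\lambda^*)/2$ gives
$$
Pa_*^2\le P\Big(\frac{a_\lambda+a_*}{2}\Big)^2=Pa_*^2+\tfrac12P\mathcal L_\lambda-\tfrac14P(a_\lambda-a_*)^2.
$$
So $P\mathcal L_\lambda^2\le16P(a_\lambda-a_*)^2\le32P\mathcal L_\lambda$. It follows that $Pe^{-\mathcal L_\lambda/64}\le e^{-P\mathcal L_\lambda/128}$. Since $\lambda_t$ depends only on the first $t-1$ observations,
$$
\mathbb E\exp\sum_{t=1}^n\Big(\frac{P\mathcal L_{\lambda_t}}{128}-\frac{\mathcal L_{\lambda_t}(X_t,Y_t)}{64}\Big)\le1.
$$
Let $\tilde f_n=n^{-1}\sum_tf_{\lambda_t}$. By Markov's inequality, (5.1) and convexity, $\mathcal E(\tilde f_n)\le116\psi+128x/n$ with probability at least $1-e^{-x}$. $\square$

## 6. Proof of Theorem D

The norm is now fixed, so the packing has to be carried by the dictionary. We use the following form of two-server private information retrieval.

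A *$(k,d,\Sigma)$-scheme* consists of a finite abelian group $\Sigma$ and, for $i\in[k]$ and $a\in\mathbb F_2^d$, elements $\sigma_{a,i}\in\Sigma$, vectors $v_i\in\mathbb F_2^d$ and maps $\alpha_{i,a},\beta_{i,a}:\Sigma\to\{0,1,2\}$. A set $T\subset[k]$ is encoded by the symbols $c_a(T)=\sum_{i\in T}\sigma_{a,i}$. We require that, for all $T$, $i$ and $a$,
$$
\alpha_{i,a}\big(c_a(T)\big)=\beta_{i,a}\big(c_{a+v_i}(T)\big)\iff i\notin T.\tag{6.1}
$$

**Lemma 6.1.** *Suppose that a $(k,d,\Sigma)$-scheme exists with $k\ge8$. Let $1\le q\le2$ and $n=k$. Then there is an $\ell_q$-valued problem satisfying (1.1), with $M=2^d|\Sigma|(2k+1)$, in which with probability at least $1/3$ every ERM has excess risk at least $2^{-9}\,2^{-d(q-1)}$.*

*Proof.* Let $m=2^d$. For each $a$, consider the directed graph with vertices $(i,\sigma)$, where $0\le i\le k$ and $\sigma\in\Sigma$. For $i\in[k]$ and $t\in\{0,1\}$, it has an arc labelled $(a,i,\sigma,t)$ from $(i-1,\sigma)$ to $(i,\sigma+t\sigma_{a,i})$. Index the $M$ coordinates by all these arcs and by the pairs $(a,\sigma)$.

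Let $Q_i$ be the set of $\lambda\in\Delta$ such that, for every $a$:

- the numbers $2mk\lambda_{a,i',\sigma,t}$ form a unit flow from $(0,0)$ to the last layer;
- for each $\sigma$, the flow arriving at $(k,\sigma)$ equals $2m\lambda_{a,\sigma}$;
- $\lambda_{a,i,\sigma,1}=0$ for all $\sigma$.

These conditions are affine equations, and on $\Delta$ an affine function agrees with a linear one. So $Q_i=\Delta\cap\ker W_i$ for some matrix $W_i$, which we scale so that its columns have $\ell_q$ norm at most $1/2$. Define also
$$
V_i\lambda=\frac14\sum_{a,\sigma}\Big(\lambda_{a,\sigma}\,\mathbf e_{(a,\alpha_{i,a}(\sigma))}-\lambda_{a+v_i,\sigma}\,\mathbf e_{(a,\beta_{i,a}(\sigma))}\Big)\in\mathbb R^{\mathbb F_2^d\times\{0,1,2\}}.
$$
The columns of $V_i$ also have norm at most $1/2$. On three disjoint blocks of coordinates of $\ell_q$, put $y_0=(1,0,0)$ and $A_i\lambda=(0,W_i\lambda,V_i\lambda)$. Then
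$$
\|y_0-A_i\lambda\|_q^q=1+\|W_i\lambda\|_q^q+\|V_i\lambda\|_q^q,
$$
so that $\Lambda_i=Q_i\cap\ker V_i$.

Let $h(\lambda)$ be the total weight of the arcs with $t=1$, and let $S\ne\emptyset$. On $\bigcap_{i\in S}Q_i$, the form $h$ has a unique maximizer $\lambda_S$: each flow follows the path that takes $t=0$ in the layers $i\in S$ and $t=1$ in the others. This path ends at $(k,c_a(T))$, where $T=[k]\setminus S$.

By (6.1), $V_i\lambda_S=0$ for $i\in S$. So $\lambda_S$ is also the unique maximizer of $h$ on $\bigcap_{i\in S}\Lambda_i$. For $i\notin S$, (6.1) shows that $V_i\lambda_S$ has $2m$ entries of absolute value $1/(8m)$. Therefore
$$
\|y_0-A_i\lambda_S\|_q^2\ge1+2m(8m)^{-q}\ge1+m^{1-q}/32,
$$
and Lemma 4.1 applies. $\square$

### 6.1. The case $q=1$

We use a version of the scheme of Dvir and Gopi [9]; see also [13]. It rests on the following theorem of Grolmusz [14]. For every $k\ge8$, there are an integer $d\le\exp(C\sqrt{\log k\log\log k})$ and vectors $u_i,w_i\in\mathbb Z_6^d$, for $i\in[k]$, such that
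$$
\langle u_i,w_i\rangle=0,\qquad\langle u_j,w_i\rangle\in\{1,3,4\}\quad\text{for }j\ne i.
$$

Take $\Sigma=\mathbb F_3^{d+1}$, $v_i=w_i\bmod2$ and $\sigma_{a,j}=(-1)^{\langle u_j,a\rangle}(1,u_j)$. Exponents are read modulo 2 and vectors modulo 3. In $\mathbb F_3$,
$$
\big\langle c_a(T)+c_{a+v_i}(T),(1,-w_i)\big\rangle=\sum_{j\in T}(-1)^{\langle u_j,a\rangle}\big(1+(-1)^{\langle u_j,w_i\rangle}\big)\big(1-\langle u_j,w_i\rangle\big).
$$
The terms with $j\ne i$ vanish, because 1 and 3 are odd and $4\equiv1\pmod3$. The term with $j=i$, if present, equals $\pm2\ne0$. So (6.1) holds with $\alpha_{i,a}=\langle\cdot,(1,-w_i)\rangle$ and $\beta_{i,a}=-\alpha_{i,a}$.

With $k=n$, we have $\log M\le C(d+\log n)$, and Lemma 6.1 proves part (a).

### 6.2. The case $1<q<q_0$

For $q>1$, we need $k/\log|\Sigma|$ to be a large power of $2^d$. We combine the splitting of a polynomial by degree [1] with encodings by derivatives [16, 23].

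Let $r=d^2$. Let $\mathcal P$ be the space of homogeneous polynomials of degree $2r-1$ in $d$ variables over $\mathbb F_2$, and let $k=\dim\mathcal P$. The Hasse derivatives of a polynomial $Q$ are defined by $Q(a+z)=\sum_\omega Q^{(\omega)}(a)z^\omega$.

By the Schwartz–Zippel lemma with multiplicities [10], the orders of vanishing of a nonzero $Q\in\mathcal P$ at the points of $\mathbb F_2^d$ sum to at most $(2r-1)2^{d-1}<r2^d$. Hence the forms $Q\mapsto Q^{(\omega)}(v)$, with $|\omega|<r$ and $v\in\mathbb F_2^d$, span the dual of $\mathcal P$. Choose a basis among them, indexed by pairs $(\omega_i,v_i)$ for $i\in[k]$.

For $T\subset[k]$, let $Q_T\in\mathcal P$ be the polynomial with $Q_T^{(\omega_i)}(v_i)=\mathbf 1\{i\in T\}$ for all $i$. Set
$$
c_a(T)=\big(Q_T^{(\omega)}(a)\big)_{|\omega|\le3r/2}.
$$
Since $Q_T=\sum_{i\in T}Q_{\{i\}}$, these symbols have the required additive form.

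Fix $i$. The polynomial $W=Q_T^{(\omega_i)}$ is homogeneous of degree $w=2r-1-|\omega_i|$. Each monomial of $W(a+a')$ has either degree at most $w/2$ in $a'$ or degree less than $w/2$ in $a$, and not both. Thus
$$
W(a+a')=\sum_{|\omega|\le w/2}W^{(\omega)}(a)\,(a')^{\omega}+\sum_{|\omega|<w/2}W^{(\omega)}(a')\,a^\omega.
$$
Each $W^{(\omega)}$ appearing here is a fixed multiple of $Q_T^{(\omega+\omega_i)}$, and $|\omega+\omega_i|\le3r/2$. Take $a'=a+v_i$. The left-hand side is then $\mathbf 1\{i\in T\}$. The first sum is a function of $c_a(T)$, and the second is a function of $c_{a+v_i}(T)$. Taking these two functions as $\alpha_{i,a}$ and $\beta_{i,a}$ gives (6.1).

It remains to count. We have $k\ge(2r)^{d-1}/(d-1)!$ and $\log_2|\Sigma|\le(3r/2+d)^d/d!$. So
$$
\frac{\log_2|\Sigma|}{k}\le2d\Big(\frac34\Big)^d\Big(1+\frac{2}{3d}\Big)^d\le4d\Big(\frac34\Big)^d.
$$
Take $n=k$ and $M$ as in Lemma 6.1. Since $k\ge(2d)^{d-1}$, the other factors of $M$ are negligible, and
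$$
\psi\le\sqrt{\log(eM)/n}\le C\sqrt d\,(3/4)^{d/2}=C\sqrt d\;2^{-d(q_0-1)}.
$$
The excess risk given by Lemma 6.1 is at least $2^{-9}2^{-d(q-1)}$, which exceeds $\psi^\rho$ for all large $d$. This proves part (b). $\square$

**Remark 6.2.** Theorems A and B determine the worst case over all norms of a given type and smoothness, but a particular norm may behave better. We do not know whether ERM is optimal for the usual norm of $\ell_q$ when $q_0\le q<3/2$. We also leave open whether a space that has every type $s<2$, but not type 2, can have ERM optimal for all of its equivalent norms.
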